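# A sharp memory threshold for identifying a noisy channel from unpaired sequences under generic power-law priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the marginal distributions of two sequences, such as text and speech, determine how one is generated from the other. Mariooryad et al. (2022) hypothesized that this is possible when the decoder is local in time and the text has longer-range correlations. We prove a sharp form of this hypothesis for stationary sequences and generic priors.

Take any autoregressive prior on a finite alphabet with bounded logits, in which a symbol $n$ steps back has influence $O(n^{-\alpha})$ for some $\alpha>2$. Add arbitrarily small random long-range word interactions of the same order. Almost surely, any two decoders with memory $o(n^{-\alpha})$, bounded durations and the same speech marginal then have the same speech distribution on every ergodic text source. Unless that distribution is the same for all sources, they also have the same conditional distribution of speech for almost every text, up to finitely many initial frames. Synchronous decoders are identified up to a constant delay.

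The decoders are nonparametric. They may have context dependence, hidden state, continuous outputs and unobserved random alignments. If decoder memory $O(n^{-\alpha})$ is allowed, identifiability fails for every such prior.

## 1 INTRODUCTION

Speech recognition, speech synthesis and translation all relate two sequences, and for most languages unpaired examples are far easier to obtain than pairs. Recognizers can be trained with no pairs at all (Baevski et al., 2021). Two marginals do not in general determine a joint distribution, so some structure in the sequences must make this possible. We refer to the two sequences as text and speech throughout.

In a noisy channel model, a *prior* generates text and a *decoder* turns it into speech. Mariooryad et al. (2022) call the model *identifiable given no paired data* if matching the marginals forces the joint to match. They note that a flexible decoder can fit the speech marginal while ignoring the text, and they propose *time locality* as the remedy. A decoder with short memory cannot create long-range correlations, so it has to inherit them from the text.

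This argument gives the decoder a reason to use the text, but does not show that it must use the text correctly. Their proofs cover a Markov prior with a memoryless, synchronous decoder that is either a permutation or binary. Later theory for speech assumes known segmentation and a symbol-by-symbol channel (Wang et al., 2023; Yang et al., 2026).

We show that for a generic prior with power-law memory, time locality does force the correct use of the text. The decoder's memory only has to be asymptotically shorter than the prior's. We contribute:

- A nonparametric definition of time locality that allows hidden state and unobserved bounded durations (§2).
- A proof that almost every small random perturbation of a prior with memory $O(n^{-\alpha})$, $\alpha>2$, identifies all such decoders of memory $o(n^{-\alpha})$ simultaneously, in the sense of Theorem 1 (§3).
- A matching impossibility result at decoder memory $O(n^{-\alpha})$ (§3).
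- A consistent estimator from unpaired data, for finite speech alphabets and known bounds on memory and duration (§3.3).

## 2 MODEL

This section sets up a stationary version of the noisy channel model.

Fix $\alpha>2$ and write $\langle n\rangle=1+|n|$. The left shift on any sequence space is $\sigma$. For a function $f$ of a sequence we write $f_n=f\circ\sigma^n$, and $m(f)$ is its mean under a law $m$. A function is *local* if it is bounded, measurable and depends on finitely many coordinates. The *loop* of a word $w$ is the uniform law on the shifts of $\cdots www\cdots$.

### 2.1 Prior

A text is a sequence $x\in A^{\mathbb Z}$, where $2\le|A|<\infty$. For a continuous function $f$ of the text, let $\delta_if$ be the largest change in $f$ caused by changing $x_i$ alone, and set

$$\|f\|=\|f\|_\infty+\sup_i\,\langle i\rangle^\alpha\delta_if .$$

Let $\mathcal B$ be the space of continuous $f$ with $\|f\|<\infty$. Let $\mathcal B_0$ be the subspace on which $\delta_if=o(|i|^{-\alpha})$. Freezing the coordinates outside a growing window shows that local functions are dense in $\mathcal B_0$.

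A *prior* is specified by a logit function $\Lambda\in\mathcal B$ that depends only on $x_{\le0}$:

$$p(x_0\mid x_{<0})\propto\exp\Lambda(x).\tag{1}$$

It has a unique stationary law $\mu$ (see §A.1), which has full support. Examples include smoothed $n$-gram models and contractive recurrent networks.

To make a prior generic we add weak random *trigger pairs* (Rosenfeld, 1996), in which an earlier word $u$ makes a later word $v$ slightly more or less likely. For a nonempty word $u$, let $e^u$ indicate that $u$ ends at position $0$. Given $\varepsilon>0$ and independent uniform signs $\xi_k(u,v)$, define

$$\Lambda^\xi=\Lambda+\varepsilon\sum_{k\ge0}\ \sum_{u,v}2^{-|u|-|v|}\,\xi_k(u,v)\sum_{d=2^k}^{2^{k+1}-1}d^{-\alpha}\,e^u_{-d}\,e^v .\tag{2}$$

For each lag $d$ and pair of word lengths, exactly one term is nonzero. Which term this is depends on $x_{-n}$ only if $n<|v|$ or $d\le n<d+|u|$. Hence $\|\Lambda^\xi-\Lambda\|\le C_\alpha\varepsilon$, so the perturbation is small and stays in the same memory class. We write $\mu^\xi$ for the perturbed stationary law.

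### 2.2 Decoder

Speech frames take values in a Polish space, such as a finite set or $\mathbb R^d$. A *decoder* $W$ assigns to each text $x$ a law $W_x$ for a sequence of *segments* $y=(y_s)_{s\in\mathbb Z}$. Segment $y_s$ is a string of $\ell_s\ge0$ frames. We write $WU(x)$ for the mean of $U(y)$ under $W_x$. We require two properties of every decoder.

- *Stationarity.* $W_{\sigma x}$ is the law of $\sigma y$ under $W_x$.
- *Bounded durations.* For some integer $D$, every segment has at most $D$ frames and no $D$ consecutive segments are all empty.

The decoder is *synchronous* if every segment has exactly one frame.

Segment boundaries are not observed. We see only the concatenated *stream* $z$, in which segment $n$ occupies frames $L_n,\dots,L_{n+1}-1$, with $L_0=0$ and $L_{n+1}-L_n=\ell_n$. For a local function $F$ of the stream, the sum $F^\sharp=\sum_{0\le r<\ell_0}F(\sigma^rz)$ is a local function of $y$. If the text has stationary law $m$, the stationary law $\nu_m$ of the stream is given by

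$$\nu_m(F)=\frac{m(WF^\sharp)}{m(W\ell_0)} .\tag{3}$$

The *speech marginal* is $\nu=\nu_\mu$. It records the long-run frequencies of patterns in untranscribed speech. Primes denote the same objects for a second decoder $W'$.

### 2.3 Time locality

Let $\eta$ be a nonincreasing sequence. A decoder has *memory* $\eta$ if the following holds for all texts $x,x'$, all finite $S,T\subset\mathbb Z$, and all functions $U$ of $y_S$ and $V$ of $y_T$ with $|U|,|V|\le1$:

$$|WU(x)-WU(x')|\le\sum_{s\in S}\ \sum_{i:\,x_i\ne x_i'}\eta(|s-i|),\tag{4}$$

$$|\mathrm{Cov}_{W_x}(U,V)|\le\sum_{s\in S}\sum_{t\in T}\eta(|s-t|).\tag{5}$$

The first inequality limits the influence of distant text. The second says that distant segments are nearly independent given the text. They are approximate counterparts of the time constants $K$ and $L$ of Mariooryad et al. (2022).

If segments are drawn independently given finite windows of text, then $\eta$ has finite support. Doeblin's coupling gives exponentially small $\eta$ when segments are emitted by a hidden finite-state chain whose transition probabilities are positive and depend on a text window. It does the same for synchronous products of time-invariant local factors that are bounded away from zero and infinity. All these decoders have memory $o(n^{-\alpha})$ for every $\alpha$.

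## 3 IDENTIFIABILITY

This section states our results and explains the mechanism behind them. The proofs are in §A.

One degenerate case needs a name. A decoder is *blind* if $\nu_m$ is the same for every loop $m$. Blind decoders transmit almost nothing. When a word of length $n\ge D$ is read in a loop, (3) shows that the law of $z$ has density at most $Dn$ with respect to $\nu_m$. The entire output of a blind decoder therefore carries at most $\log(Dn)$ nats about the word.

**Theorem 1.** *Fix $\alpha>2$, a logit function $\Lambda\in\mathcal B$ and $\varepsilon>0$. With probability one over $\xi$, the prior $\mu=\mu^\xi$ has the following property. Let $W$ and $W'$ be any stationary decoders with bounded durations and memory $o(n^{-\alpha})$. If their speech marginals are equal, then:*

1. *$\nu_m=\nu'_m$ for every ergodic text law $m$.*
2. *Suppose $W$ is not blind. Let $x$ be any text whose word frequencies over $x_0,\dots,x_n$ converge, as they do for $\mu$-almost every text. The streams $z$ under $W_x$ and $z'$ under $W'_x$ can be coupled so that, almost surely, there are finite $K,K'\ge0$ with*
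$$z_{K+t}=z'_{K'+t}\quad\text{for all }t\ge0.$$
3. *If both decoders are synchronous, there is an integer $k$ such that $W'_x$ is the law of $\sigma^ky$ under $W_x$, for every text $x$.*

The exceptional null set does not depend on the decoders, which may be chosen with full knowledge of $\xi$. The two decoders need not share a parameterization, and their speaking rates are not assumed equal. The remaining ambiguities cannot be removed, because neither a delay nor a local displacement of segment boundaries changes $\nu$.

The memory condition cannot be weakened.

**Proposition 2.** *Take any prior with $\Lambda\in\mathcal B$ and any decoder $W$ with memory $O(n^{-\alpha})$. Let $W^0$ discard its input, sample a fresh text from $\mu$ and apply $W$. Then $W^0$ has memory $O(n^{-\alpha})$ and the same speech marginal as $W$. In particular, taking $W$ to copy its input, the property in Theorem 1 fails for every prior if $o(n^{-\alpha})$ is replaced by $O(n^{-\alpha})$.*

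This is the failure that Mariooryad et al. (2022) pointed out. Theorem 1 shows that for generic priors no other failure occurs at any shorter memory.

### 3.1 A worked example: why Markov priors do not suffice

Once the decoder may use context, a Markov prior has infinitely many symmetries. Let $\mu$ be Markov of order $r$, on an alphabet containing $\mathtt a,\mathtt b,\mathtt c$, and put

$$u=\mathtt c\,\mathtt a^r\,\mathtt b\,\mathtt a^r\,\mathtt{bb}\,\mathtt a^r\,\mathtt c,\qquad v=\mathtt c\,\mathtt a^r\,\mathtt{bb}\,\mathtt a^r\,\mathtt b\,\mathtt a^r\,\mathtt c .$$

Let $W$ copy the text, and let $W'$ replace every $u$ by $v$ and every $v$ by $u$. This is a marker construction in the style of Hedlund (1969). It is well defined because occurrences overlap only in the letter $\mathtt c$.

The exchange preserves the counts of all words of length $r+1$, so it preserves $\mu$. We thus have two noiseless, invertible, finite-window decoders with equal marginals and different joints. Every larger $r$ gives another example.

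The triggers in (2) treat $u$ and $v$ differently at long range, and by Theorem 1 they almost surely separate the two marginals. The difficulty in the theorem is to do this for an infinite-dimensional family of noisy decoders at once.

### 3.2 How long-range correlations identify the decoder

Let $F$ and $G$ be centered local statistics of speech. Put $f=WF^\sharp$ and $g=WG^\sharp$, and let $l$ be the mean duration. We show in §A.3 that, after smoothing over the lag $T$,

$$\mathrm{Cov}_\nu(F,G_T)=l^{-2}\,\mathrm{Cov}_\mu(f,g_{T/l})+o(T^{-\alpha}).\tag{6}$$

Thus neither the decoder's noise nor its random alignment affects the leading long-range correlations of speech.

Each dyadic range of lags then gives a fresh random linear measurement of $f\otimes g$. These measurements determine $f$ up to scale and up to terms that telescope along the text (§A.2). They do so for all decoders at once because $\mathcal B_0$ is separable. Finally, we place a detectable change point in front of a text, which converts equality of pattern counts into equality of conditional distributions (§A.4).

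### 3.3 Estimation with no paired data

Suppose the frame alphabet is finite. Fix $D$ and $\eta(n)=o(n^{-\alpha})$, and let $\mathcal W$ be the class of all decoders with these bounds. Convergence in $\mathcal W$ means uniform convergence of $WU$ for every local $U$.

We observe $n$ symbols of text, and $n$ frames of speech generated by $W\in\mathcal W$ from an independent text. Let $\hat m_n$ and $\hat\nu_n$ be the loops of these two strings. Fix a metric for weak convergence. Let $\hat W_n$ be a decoder in $\mathcal W$ whose stream law on the source $\hat m_n$ is closest to $\hat\nu_n$.

**Corollary 3.** *Suppose the prior has the property in Theorem 1. Almost surely, every limit point $W'$ of $\hat W_n$ satisfies conclusions 1–3. Moreover, the stream law of $\hat W_n$ on each ergodic source $m$ converges to $\nu_m$.*

The estimator does not need to know the prior.

## 4 RELATED WORK

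Earlier work falls into three groups.

The first group studies learning from unpaired sequences directly. The question and the time locality hypothesis are due to Mariooryad et al. (2022). Wang et al. (2023) give conditions for recovering a unit-by-unit recognizer when boundaries are known, and Wang et al. (2026) build on these conditions at the syllable level. Yang et al. (2026) bound the recognition error for memoryless synchronous decoders. They require the matrix of position-dependent unigram probabilities to have full column rank, which excludes stationary priors. Goldwasser et al. (2023) prove sample complexity bounds for unsupervised translation, mainly for finite families of injective translators. We take from them the idea of randomly perturbing an arbitrary language. Several of these results are quantitative, while ours is not. Our advance is to allow noisy nonparametric decoders with memory and unknown alignment, and to locate the threshold.

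The second group uses temporal dependence to identify latent structure. It includes results for hidden Markov models (Allman et al., 2009; Gassiat et al., 2013), for additive noise of unknown law (Gassiat et al., 2020), and for nonlinear independent component analysis (Hyvärinen and Morioka, 2017). In these models each observation depends only on the current latent state.

The third group supplies our tools. Coupling bounds for chains with unbounded memory appear in Bressaud et al. (1999), and single-site oscillation bounds in Fernández and Maillard (2005). Lemma 4 is a variant of these. We also use the martingale approximation of Gordin (1969), the cumulant calculus of Leonov and Shiryaev (1959), the ergodicity argument of Adler (1961), and the shift-coupling theorem of Aldous and Thorisson (1993).

## 5 DISCUSSION

For generic priors with power-law memory, identifiability is decided by comparing the memory of the decoder with that of the text. The decoder can be arbitrarily expressive at short range, and the alignment need not be known.

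The result has several limits. It concerns stationary streams with bounded durations, and it uses correlations at unbounded lags. It does not certify any particular natural language, although (12) below is a deterministic sufficient condition on the prior. Power-law dependence has been reported in text (Lin and Tegmark, 2017), but with slower decay than our range $\alpha>2$ covers. Corollary 3 gives no rate and does not address local optima. Extending the threshold to $\alpha\le2$ and turning (6) into an efficient estimator are open problems.

## A IDENTIFIABILITY: DETAILS

This section proves the results of §3. Constants may depend on fixed functions and decoders. In §A.1 and §A.2 they depend on the prior only through $\alpha$, $|A|$ and an upper bound on $\|\Lambda\|$, so they are uniform in $\xi$. We repeatedly use that the convolution of two $O(\langle n\rangle^{-\alpha})$ sequences is $O(\langle n\rangle^{-\alpha})$.

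### A.1 Forgetting in the prior

Let $E_if(x)$ be the mean of $f$ when $x_{\le i}$ is kept and later symbols are generated by (1). Put $\Delta_i=E_i-E_{i-1}$.

Walters (1975) shows that a positive kernel whose logarithm has summable variations has a unique stationary law $\mu$, and that $E_if\to\mu(f)$ uniformly as $i\to-\infty$ for every continuous $f$. In particular $\mu$ is ergodic. Our variations are $O(n^{1-\alpha})$, so this applies. Hence $f-\mu(f)=\sum_i\Delta_if$, a sum of martingale differences.

**Lemma 4.** *Let two pasts $x_{\le j}$ and $x'_{\le j}$ differ at most at one position $i\le j$. Extend both by (1), coupling each next symbol maximally, and let $\mathcal D$ be the set of positions at which they differ. Then $|\mathcal D|$ has a uniformly exponential tail, and $\Pr(t\in\mathcal D)\le C\langle t-i\rangle^{-\alpha}$.*

*Proof.* Take $i=0$, and let $p_0>0$ be a lower bound for the probabilities (1). For $t>0$, the conditional probability of $t\in\mathcal D$ given the earlier history is at most

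$$\min\Big(1-p_0,\ C\sum_{s\in\mathcal D,\ s<t}(t-s)^{-\alpha}\Big).$$

So after any history that includes position $0$, the probability of no further disagreement is at least

$$c=\prod_{k\ge1}\max\Big(p_0,\ 1-C\sum_{d\ge k}d^{-\alpha}\Big).$$

This is positive because $\alpha>2$, which gives the exponential tail.

Put $\pi_t=\Pr(t\in\mathcal D)$. Fix positive integers $b,q$ and let $t\ge(q+1)b$. Split the $(q+1)b$ positions preceding $t$ into blocks of length $b$. The probability that every block meets $\mathcal D$ is at most $(1-c)^q$ times the sum of $\pi_s$ over the first block. If some block misses $\mathcal D$ and $t\in\mathcal D$, then some disagreement $t'\in(t-(q+1)b,t]$ is immediately preceded by $b$ agreements. For each $t'$ this has probability at most $C\sum_{k>b}k^{-\alpha}\pi_{t'-k}$. Therefore

$$\pi_t\le\sum_{k\ge1}a_k\pi_{t-k},\qquad a_k=O(k^{-\alpha}),\qquad\sum_ka_k\le b(1-c)^q+C(q+1)b^{2-\alpha}.$$

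Choose $q=\lceil\log^2b\rceil$ with $b$ so large that $\sum_k a_k\le\frac12$. Iterating gives $\pi\le\sum_{r\ge0}a^{*r}*1_{[0,(q+1)b)}$. If $r\ge1$ steps sum to $t$, one of them is at least $t/r$. Thus $a^{*r}(t)\le Cr^{\alpha+1}2^{-r}t^{-\alpha}$, and summing over $r$ finishes the proof. ∎

For continuous $f$ and $i\le j$, Lemma 4 gives

$$\delta_i(E_jf)\le C\sum_t\langle t-i\rangle^{-\alpha}\delta_tf,\qquad\|\Delta_if\|_\infty\le\delta_i(E_if).\tag{7}$$

For $f\in\mathcal B$, both quantities are at most $C\|f\|\langle i\rangle^{-\alpha}$. Since $\mathrm{Cov}_\mu(f,g)=\sum_i\mu(\Delta_if\,\Delta_ig)$, we also get

$$|\mathrm{Cov}_\mu(f,g)|\le C\sum_{s,t}\langle s-t\rangle^{-\alpha}\,\delta_sf\,\delta_tg.\tag{8}$$

A joint cumulant $\kappa$ is a polynomial in mixed moments, and it vanishes when these moments factor across a nontrivial split of its arguments. Split times $t_1,\dots,t_q$ at their largest gap and apply (8) to each mixed moment. For $f^1,\dots,f^q\in\mathcal B$ this gives

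$$|\kappa_\mu(f^1_{t_1},\dots,f^q_{t_q})|\le C_q\,\big\langle\max_jt_j-\min_jt_j\big\rangle^{-\alpha}\prod_j\|f^j\|.\tag{9}$$

*Proof of Proposition 2.* Let $P$ be the joint law of $(x,y)$ under $\mu$ and $W$, and take $U,V$ as in §2.3. By the law of total covariance,

$$\mathrm{Cov}_P(U,V)=\mu\big(\mathrm{Cov}_{W_x}(U,V)\big)+\mathrm{Cov}_\mu(WU,WV).$$

Applying (4), (5) and (8) gives

$$|\mathrm{Cov}_P(U,V)|\le C\sum_{s\in S}\sum_{t\in T}\langle s-t\rangle^{-\alpha}.\tag{10}$$

This is (5) for $W^0$, and (4) is trivial. The two decoders have the same marginal law of $y$. The decoder $W^0$ is blind, while the copying decoder is not. ∎

For $f\in\mathcal B$ define the *martingale part* $M_f=\sum_s\Delta_0f_s$. It is linear in $f$, is unchanged by shifting $f$, and depends only on $x_{\le0}$. It satisfies $\|M_f\|_\infty\le C\|f\|$ and $E_{-1}M_f=0$. By stationarity and absolute convergence,

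$$\sum_n\mathrm{Cov}_\mu(f,g_n)=\mu(M_fM_g).\tag{11}$$

**Lemma 5.** *If $f\in\mathcal B$ and $M_f=0$ almost everywhere under $\mu$, then $m(f)=\mu(f)$ for every stationary $m$.*

*Proof.* The difference between $\sum_{s=0}^{n-1}(f_s-\mu(f))$ and $\sum_{i=0}^{n-1}M_f\circ\sigma^i$ is a signed sum of the terms $\Delta_if_s$ with exactly one of $i,s$ in $[0,n)$. By (7) its size is at most $C\|f\|\sum_k|k|\langle k\rangle^{-\alpha}<\infty$. So the first sum is bounded uniformly in $n$, almost everywhere. By continuity and full support the bound holds everywhere. Integrate against $m$, divide by $n$ and let $n\to\infty$. ∎

### A.2 Almost every perturbed prior is rich

For each $D$, fix a smooth function $\Phi$ with compact support in $(0,\infty)$ that equals $1$ on $[1/D,2D]$. For $f,g\in\mathcal B_0$ and $l\in[1/D,D]$ put

$$\Psi_N(f,g,l)=\frac{N^{\alpha-1}}{l}\sum_n\Phi(nl/N)\,\mathrm{Cov}_\mu(f,g_n).$$

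By (9), $\Psi_N$ is Lipschitz on bounded sets, uniformly in $N$. Call the prior *rich* if, for every $D$ and all such arguments,

$$\Psi_N(f,g,l)-\Psi_N(f',g',l')\to0\quad\Longrightarrow\quad\frac{M_f\otimes M_g}{l}=\frac{M_{f'}\otimes M_{g'}}{l'}\ \text{ in }L^2(\mu\times\mu).\tag{12}$$

**Proposition 6.** *Almost surely, $\mu^\xi$ is rich.*

*Proof.* Let the coordinates of $\xi$ range over $[-1,1]$, so that $\xi$ lies in a compact product cube. The kernel (1) is continuous in $\xi$ in the supremum norm. By uniqueness of the stationary law, $\mu=\mu^\xi$ is weakly continuous in $\xi$.

Fix $D$ and words $u,v$. Put $a=e^u$ and $b=e^v-E_{-1}e^v$. Then $\|b\|$ is bounded uniformly in $\xi$, $\mu(b)=0$ and $M_b=b$. Using (11), define

$$\rho(f,g,l)=\frac1l\sum_s\mathrm{Cov}_\mu(f,a_s)\sum_t\mathrm{Cov}_\mu(g,b_t)=\frac1l\,\mu(M_fM_{e^u})\,\mu(M_ge^v).$$

The series converge uniformly in $\xi$, so $\rho$ is uniformly continuous on the cube.

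*Step 1: the effect of one coefficient.* Let $N=2^k$ and $\zeta=\xi_k(u,v)$. Put $\varepsilon'=\varepsilon2^{-|u|-|v|}$ and $c=\varepsilon'\int_1^2t^{-\alpha}dt$. We claim that for local $f,g$,

$$\partial_\zeta\Psi_N(f,g,l)=c\,\rho(f,g,l)+o(1)\quad\text{as }k\to\infty,\text{ uniformly in }\xi.\tag{13}$$

Let $w(d)=d^{-\alpha}$ for $N\le d<2N$ and $w(d)=0$ otherwise. The score is

$$\psi=\partial_\zeta\log p(x_0\mid x_{<0})=\varepsilon'\sum_dw(d)\,a_{-d}\,b .$$

For local $\phi$ we have $\partial_\zeta\mu(\phi)=\sum_t\mu(\phi\psi_t)$. To see this, start the chain from a fixed past at time $-r$. The corresponding formula, with $t\ge-r$, follows by differentiating a finite sum. Each $\psi_t$ is a martingale difference, so term $t$ is bounded by $\|\psi\|_\infty\|\Delta_t\phi\|_\infty=O(\langle t\rangle^{-\alpha})$. Integrate in $\zeta$ and let $r\to\infty$ by dominated convergence.

It follows that

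$$\partial_\zeta\mathrm{Cov}_\mu(f,g_n)=\varepsilon'\sum_{s,t}w(t-s)\,\kappa(f,g_n,a_sb_t).$$

Since $\mu(b)=0$, the formula for a cumulant containing a product reads

$$\kappa(f,g_n,a_sb_t)=\kappa(f,g_n,a_s,b_t)+\mu(a)\kappa(f,g_n,b_t)+\kappa(f,a_s)\kappa(g_n,b_t)+\kappa(g_n,a_s)\kappa(f,b_t).$$

Only $n\asymp N$ occurs in $\Psi_N$. For fixed $t-s$, (9) bounds the sum over $t$ of the first two terms by $O(N^{1-\alpha})$. Also $\sum_dw(d)=O(N^{1-\alpha})$. These two terms therefore contribute $O(N^{\alpha-1}\cdot N\cdot N^{2-2\alpha})=O(N^{2-\alpha})$ to $\partial_\zeta\Psi_N$.

After shifting $t$ by $n$, the third term contributes

$$\frac{\varepsilon'}{l}\sum_{s,t}\kappa(f,a_s)\,\kappa(g,b_t)\Big[N^{\alpha-1}\sum_n\Phi(nl/N)\,w(n+t-s)\Big].$$

The bracket is uniformly bounded, and for fixed $s,t$ it tends to $\int_1^2r^{-\alpha}dr$. The fourth term has the same form with $f$ and $g$ exchanged and with $w(t-s-n)$ in the bracket. That bracket is uniformly bounded and tends to $0$. Dominated convergence, with the uniform bounds (9), proves (13).

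*Step 2: fixed arguments.* Fix local $f,g,f',g'$ and numbers $l,l'$. Put

$$X_k=\Psi_{2^k}(f,g,l)-\Psi_{2^k}(f',g',l'),\qquad R=\rho(f,g,l)-\rho(f',g',l').$$

We claim that for random signs, almost surely,

$$\limsup_k|X_k|\ge c|R|/2.\tag{14}$$

It suffices to show that for all $\theta>0$ and $k_0$ the event

$$\mathcal E=\{|R|\ge\theta\ \text{ and }\ |X_k|\le c|R|/2\text{ for all }k\ge k_0\}$$

is null. Let $\iota_k$ flip the sign $\xi_k(u,v)$. By uniform continuity, $R$ changes by $o(1)$ as this coordinate varies. Integrating (13) over $[-1,1]$ gives $|X_k\circ\iota_k-X_k|=2c|R|+o(1)$, uniformly in $\xi$. On $\mathcal E\cap\iota_k\mathcal E$ the left side is at most $c|R|+o(1)$. So this intersection is empty for large $k$.

On the other hand, $\iota_k$ preserves probability, and for large $k$ it fixes any given event that depends on finitely many signs. Approximating $\mathcal E$ by such events gives $\Pr(\mathcal E\,\triangle\,\iota_k\mathcal E)\to0$. Hence $\Pr(\mathcal E)=0$.

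*Step 3: all arguments at once.* Almost surely, (14) holds simultaneously for all $D,u,v$, all rational $l,l'$ and all rational-valued local functions. Both sides of (14) are continuous in $(f,g,l,f',g',l')$, and $c$ does not depend on these arguments. So on the same event, (14) holds for all functions in $\mathcal B_0$ and all $l,l'\in[1/D,D]$.

If the premise of (12) holds, then $R=0$ for all $u,v$. The difference of the two tensors in (12) is therefore orthogonal to every $M_{e^u}\otimes e^v$. The shifts of the $e^u$ span the local functions, so $M_f$ and $M_{f'}$ lie in the closed span of the $M_{e^u}$. The functions $M_g$ and $M_{g'}$ depend only on $x_{\le0}$, so they lie in the closed span of the $e^v$. The difference is thus orthogonal to itself, and so it vanishes. ∎

### A.3 Random durations preserve long-range correlations

The next result is the precise form of (6). It holds for every prior with $\Lambda\in\mathcal B$.

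**Proposition 7.** *Let $W$ have memory $o(n^{-\alpha})$ and duration bound $D$. Let $F,G$ be local with $\nu(F)=\nu(G)=0$. Put $f=WF^\sharp$, $g=WG^\sharp$, $h=W\ell_0$ and $l=\mu(h)$. Then $f,g,h\in\mathcal B_0$, $l\in[1/D,D]$, and*

$$N^{\alpha-1}\sum_T\Phi(T/N)\,\nu(FG_T)=\Psi_N(f,g,l)+o(1).$$

*Proof.* The first two claims follow from (4) and the duration bound.

Let $\mathbb E$ denote expectation under the joint law $P$, and put $\tilde L=L_n-nl$. Consider a cumulant of fixed local functions of $y$, shifted to times that span a distance $d$. Splitting at the largest gap and using (10) shows that it is $O(\langle d\rangle^{-\alpha})$ under $P$. Using (5) instead, it is $o(d^{-\alpha})$ under $W_x$, uniformly in $x$.

*Step 1: a moment bound.* Fix an integer $q>\alpha$. We show that

$$\mathbb E\,\tilde L^{2q}=o(n^{2q-\alpha}).\tag{15}$$

The conditional mean of $\tilde L$ given $x$ is $\sum_{0\le s<n}(h_s-l)$. By (7) and Azuma's inequality, its $2q$-th moment is $O(n^q)$.

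For $i\ge2$, there are $O(n\langle d\rangle^{i-2})$ tuples in $[0,n)^i$ of span $d$. So the $i$-th cumulant of $L_n$ under $W_x$ is $O(n\log n)+o(n^{i-\alpha})$. That of $L_n/n$ is then $O(n^{-i/2}\log n)+o(n^{-\alpha})$. The $2q$-th central moment of $L_n/n$ under $W_x$ is a sum of products of these cumulants, so it is $O(n^{-q}\log^qn)+o(n^{-\alpha})$. Combining the two estimates proves (15).

*Step 2: mixed moments.* Let $U,V$ be local functions of $y$. Expand $\mathbb E[UV_n\tilde L^j]$ as a sum, over partitions of its $j+2$ factors, of products of cumulants. A block consisting of one $\tilde L$ vanishes. In any other block we may replace $\tilde L$ by $L_n$. We write $L_n^{[i]}$ for $i$ copies of $L_n$.

If $b_d=O(\langle d\rangle^{\beta-1})$, then $\sum_{0\le d<n}b_d$ is a constant plus $O(n^\beta\log n)$. Expanding each $L_n$ and grouping tuples by their span gives the following estimates.

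- Each of $\kappa(U,L_n^{[i]})$ and $\kappa(V_n,L_n^{[i]})$ is a constant plus $O(n^{i-\alpha}\log n)$. For $i\ge1$ this uses that $O(\langle d\rangle^{i-1})$ tuples have span $d$.
- For $i\ge2$, we have $\kappa(L_n^{[i]})=\sum_{d<n}(n-d)b_d$ with $b_d=O(\langle d\rangle^{i-2-\alpha})$. This is an affine function of $n$ plus $O(n^{i-\alpha}\log n)$.
- Finally, $\kappa(U,V_n,L_n^{[i]})=O(n^{i-\alpha})$.

Call the constant, the affine function and zero the respective *polynomial parts*. After division by $n^i$, each block is bounded and differs from its polynomial part by $O(n^{-\alpha}\log n)$. Multiplying over blocks gives

$$\mathbb E[UV_n\tilde L^j]=Q(n)+O(n^{j-\alpha}\log n),\tag{16}$$

where $Q$ is a polynomial of degree at most $j/2$.

Apart from the singletons $U$ and $V_n$, every normalized block is $O(1/n)$, and so is its polynomial part. If $\mathbb EU=\mathbb EV=0$, those singletons vanish, and the error from each partition with at least two blocks gains a factor $1/n$. In that case

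$$\mathbb E[UV_n\tilde L^j]=Q(n)+\kappa(U,V_n,L_n^{[j]})+o(n^{j-\alpha}).\tag{17}$$

*Step 3: the remaining cumulant.* We show that for $j\ge1$,

$$\kappa(F^\sharp,G^\sharp_n,L_n^{[j]})=o(n^{j-\alpha}).\tag{18}$$

Fix a small $\theta>0$ and expand the left side over $(s_1,\dots,s_j)\in[0,n)^j$. For all but $O(\theta n^j)$ tuples, the times $0,s_1,\dots,s_j,n$ are pairwise at least $\theta n$ apart. For these tuples, (5) factors each mixed moment given $x$, with error $o(n^{-\alpha})$. The summand is then

$$\kappa_\mu(f,g_n,h_{s_1},\dots,h_{s_j})+o(n^{-\alpha}).$$

The other tuples contribute $O(\theta n^{j-\alpha})$ to either sum of cumulants. It therefore suffices to show that the sum of the cumulants under $\mu$ is $o(n^{j-\alpha})$.

By (9) and density, we may assume that $f,g,h$ are local and centered. At a further cost of $O(\theta n^{j-\alpha})$, we may restrict every $s_i$ to be below $(1-2\theta)n$. Put

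$$J=\sum_{0\le s<(1-2\theta)n}h_s,\qquad\gamma=E_{\lfloor(1-\theta)n\rfloor}\,g_n .$$

For large $n$, the functions $f$ and $J$ depend only on positions up to $(1-\theta)n$. The restricted sum therefore equals $\kappa_\mu(f,\gamma,J^{[j]})$. For fixed $\theta$ and every finite $p$, (7) and Azuma's inequality give

$$\sup_i\delta_iJ=O(1),\quad\|J\|_p=O(n^{1/2}),\quad\sup_i\delta_i\gamma=O(n^{-\alpha}),\quad\|\gamma\|_p=O(n^{1/2-\alpha}).$$

For $j\ge2$, Hölder's inequality bounds the cumulant by $O(n^{(j+1)/2-\alpha})=o(n^{j-\alpha})$.

For $j=1$ the cumulant equals $\sum_i\mu(\Delta_if\,\Delta_i(\gamma J))$. Construct $x,x'$, each of law $\mu$, by sharing the past before $i$, drawing position $i$ independently given that past, and continuing as in Lemma 4. Then $\Delta_i(\gamma J)$ is the conditional mean of $(\gamma J)(x)-(\gamma J)(x')$ given $x_{\le i}$. By Cauchy–Schwarz,

$$\|\Delta_i(\gamma J)\|_1\le C\,\mathbb E\Big[|\mathcal D|\big(|\gamma(x)|+n^{-\alpha}|J(x')|\big)\Big]=O(n^{1/2-\alpha}),$$

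uniformly in $i$. Since $\sum_i\|\Delta_if\|_\infty<\infty$, the cumulant is $o(n^{1-\alpha})$. Letting $\theta\to0$ proves (18).

*Step 4: Taylor expansion.* By (3),

$$l\sum_T\Phi(T/N)\,\nu(FG_T)=\sum_n\mathbb E\sum_{0\le r<\ell_0}\ \sum_{0\le r'<\ell_n}F(\sigma^rz)\,G(\sigma^{L_n+r'}z)\,\Phi\Big(\frac{nl+\tilde L+r'-r}{N}\Big).$$

Because durations are bounded, we may restrict $n$ to a range $[N/C,CN]$ that also contains the support of $n\mapsto\Phi(nl/N)$. Expand $\Phi$ about $nl/N$ to degree $2q-1$. By (15), the remainders sum to $o(N^{1-\alpha})$.

For integers $a,b\ge0$, define local functions of $y$ by

$$U^{(a)}=\sum_{0\le r<\ell_0}(-r)^aF(\sigma^rz),\qquad V^{(b)}=\sum_{0\le r<\ell_0}r^b\,G(\sigma^rz).$$

The Taylor terms are, for $p=a+b+j<2q$,

$$\frac1{a!\,b!\,j!\,N^p}\sum_n\Phi^{(p)}(nl/N)\,\mathbb E\big[U^{(a)}V^{(b)}_n\tilde L^j\big].$$

Suppose $p\ge1$. The polynomial $Q$ from Step 2 has degree less than $p$, and $\int\Phi^{(p)}(t)\,t^k\,dt=0$ for $0\le k<p$. Riemann sums of smooth compactly supported functions converge faster than any power of the mesh. So the contribution of $Q$ is negligible.

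If $a+b\ge1$, the error in (16) contributes $O(N^{-\alpha}\log N)$. If $a=b=0$, then $U^{(0)}=F^\sharp$ and $V^{(0)}=G^\sharp$ are centered, and (17) and (18) give a contribution of $o(N^{1-\alpha})$.

Only the term $p=0$ remains. By (5), $\mathbb E[F^\sharp G^\sharp_n]=\mathrm{Cov}_\mu(f,g_n)+o(n^{-\alpha})$. Multiplying by $N^{\alpha-1}/l$ finishes the proof. ∎

### A.4 Proof of Theorem 1

By Proposition 6 we may assume that $\mu$ is rich. Choose a duration bound $D$ valid for both decoders. We use two standard facts.

First, loops are weakly dense among stationary text laws (Parthasarathy, 1961), and $m(WF^\sharp)$ is continuous in $m$ by (4). So a blind decoder has $\nu_m=\nu$ for every stationary $m$.

Second, if $m$ is ergodic then so is the joint law of $(x,y)$. Indeed, for local $\phi(x)$ and $U(y)$, the average of $\phi_sU_s$ over $0\le s<n$ has conditional variance $O(1/n)$ by (5), and its conditional mean tends to a constant. A shift-invariant event for $z$ is shift-invariant for $y$, so $\nu_m$ is ergodic too.

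**Part 1.** If both decoders are blind, then $\nu_m=\nu=\nu'_m$. Otherwise assume, by symmetry, that $W$ is not blind.

Take local $F,G$ centered under $\nu=\nu'$, and use the notation of Proposition 7 for each decoder. The left side of that proposition depends only on the speech marginal. Richness therefore gives

$$M_f\otimes M_g/l=M_{f'}\otimes M_{g'}/l'.$$

Since $W$ is not blind, we can fix $G$ with $m(g)\ne0$ for some stationary $m$. Then $M_g\ne0$ by Lemma 5. Taking $F=G$ shows that $M_g=cM_{g'}$ for a constant $c$ with $c^2=l/l'$. Taking general $F$ then gives $M_f=cM_{f'}$. By Lemma 5, $m(f)=c\,m(f')$ for every stationary $m$. As $F$ is arbitrary, this is an identity of signed measures:

$$m(h)\,(\nu_m-\nu)=c\,m(h')\,(\nu'_m-\nu).\tag{19}$$

Let $m$ be ergodic with $m(g)\ne0$. Then $\nu_m\ne\nu$, and (19) gives $\nu'_m\ne\nu$. Distinct ergodic laws are mutually singular, so comparing the coefficients of $\nu$ gives $m(h)=c\,m(h')$.

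Thus $m(g)\,m(h-ch')=0$ for all ergodic $m$, and by density for all stationary $m$. The stationary laws with $m(g)\ne0$ are dense, because $m(g)$ is affine and not identically zero. Hence $m(h)=c\,m(h')$ for every stationary $m$. Taking $m=\mu$ gives $c=l/l'=c^2$, so $c=1$.

Now (19) gives $\nu_m=\nu'_m$, which proves part 1. When $W$ is not blind, we have also shown that

$$m(WF^\sharp)=m(W'F^\sharp)\quad\text{for every stationary }m\text{ and every local }F.\tag{20}$$

**Part 2.** Let the stationary law $m$ describe the limiting frequencies of $x$. Since $W$ is not blind, some word $w$ has a loop $m_0$ with $\nu_{m_0}\ne\nu_m$. Choose a local $F$ with $\nu_{m_0}(F)<0<\nu_m(F)$. By (20), the numbers $\beta_+=m(WF^\sharp)>0$ and $\beta_-=m_0(WF^\sharp)<0$ are the same for both decoders.

Let $x^*=\cdots www\,x_0x_1\cdots$. Define a walk by $Z(0)=0$ and $Z(T+1)-Z(T)=F(\sigma^Tz)$. Put $\bar Z(s)=\beta_+s$ for $s\ge0$ and $\bar Z(s)=\beta_-s$ for $s\le0$.

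The increments $Z(L_{s+1})-Z(L_s)=F^\sharp_s$ are bounded. By (5), $Z(L_s)$ has variance $O(|s|)$ given any text. Under $W_{x^*}$ its mean is $\bar Z(s)+o(|s|)$, by continuity of $WF^\sharp$. Chebyshev's inequality along the squares, together with bounded increments, gives $Z(L_s)=\bar Z(s)+o(|s|)$ almost surely. So $Z$ tends to $+\infty$ in both directions and has a first global minimizer $\tau$. The same is true under $W'_{x^*}$.

We claim that $\sigma^\tau z$ has the same law under $W_{x^*}$ and $W'_{x^*}$. Let $x^{(n)}$ be the text of period $2n$ that agrees with $x^*$ on $[-n,n)$. Put $\theta=1/(10D^2)$ and $r=\lceil3D\theta n\rceil$. Call a frame $T$ a *valley* if it is the first minimizer of $Z$ on $[T-r,T+r]$. Being a valley is a local property of $\sigma^Tz$, and distinct valleys are more than $r$ apart. For a local function $H$, define

$$\Sigma_n=\sum_{L_{-n}\le T<L_n}H(\sigma^Tz)\,1[T\text{ is a valley}].$$

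Let $\Sigma_n^\circ$ be the part of this sum that comes from segments $|s|<\theta n$. Both sums are bounded uniformly in $n$. Applying (20) to the loop given by $x^{(n)}$ shows that $\Sigma_n$ has the same mean under $W_{x^{(n)}}$ and $W'_{x^{(n)}}$. We compute the limit of this mean in three steps, each valid for either decoder.

*(a)* With input $x^{(n)}$, we have $\max_{|s|\le n}|Z(L_s)-\bar Z(s)|=o(n)$ in probability. This follows from continuity of $WF^\sharp$, Chebyshev's inequality on a grid, and bounded increments. Take a frame in a segment $s$ with $\theta n\le|s|\le n$. Moving $\lfloor\theta n\rfloor$ segments towards $0$ stays within $r$ frames and lowers $\bar Z$ by an amount of order $n$. So with probability tending to one, no such frame is a valley and $\Sigma_n=\Sigma_n^\circ$.

*(b)* For large $n$, the sum $\Sigma_n^\circ$ depends only on segments with $|s|\le\theta n+Dr+O(1)\le n/2$. By (4), its means under the inputs $x^{(n)}$ and $x^*$ differ by $O(n^{2-\alpha})$.

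*(c)* With input $x^*$, almost surely $\tau$ lies in the segments $|s|<\theta n$ for all large $n$. It is a valley, and it is the only one there, because those segments contain at most $r$ frames. So $\Sigma_n^\circ\to H(\sigma^\tau z)$.

The common mean of $\Sigma_n$ therefore tends to the mean of $H(\sigma^\tau z)$ under each of $W_{x^*}$ and $W'_{x^*}$. This proves the claim.

Now let $\mathcal I$ be a measurable set of one-sided frame sequences with $\sigma^{-1}\mathcal I=\mathcal I$. The event $\{z_{\ge0}\in\mathcal I\}$ equals $\{z_{\ge\tau}\in\mathcal I\}$, so it has the same probability under $W_{x^*}$ and $W'_{x^*}$.

For every $s$, this event depends only on $y_{\ge s}$. By (4) and approximation by local events, the laws of $y_{\ge s}$ under the inputs $x$ and $x^*$ differ by $O(s^{2-\alpha})$ in total variation. Letting $s\to\infty$ shows that the event has the same probability under $W_x$ and $W'_x$.

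The shift-coupling theorem (Aldous and Thorisson, 1993) concerns two one-sided random sequences in a Polish space. It states that they give equal probability to every shift-invariant event if and only if they can be coupled to coincide after finite random shifts. This proves part 2.

**Part 3.** Here $z=y$. Suppose first that $W$ is not blind. Let $\phi$ and $U$ range over countable measure-determining families of local functions of text and speech. By ergodicity, for $\mu$-almost every $x$ the following limits hold almost surely, for all $\phi$, $U$ and $k\in\mathbb Z$:

$$\frac1n\sum_{0\le s<n}\phi_s(x)\,U_{s+k}(y)\to\mu(\phi\,WU_k),\qquad\frac1n\sum_{0\le s<n}\phi_s(x)\,U_s(y')\to\mu(\phi\,W'U).$$

Fix such an $x$ with limiting frequencies, and one outcome of the coupling from part 2 for which these limits hold. For some $k$ we have $y'_t=y_{t+k}$ for all large $t$, so the two limits agree for this $k$. Hence $W'U=WU_k$ almost everywhere. By continuity and full support, equality holds everywhere.

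Suppose now that $W$ is blind. Then so is $W'$, by part 1. Let $F$ be local and centered under $\nu$, and put $f=WF$. If $m$ is the loop of a word of length $n$, then (5), blindness and (10) give

$$m(f^2)=m(ff_n)=\nu_m(FF_n)+o(1)=\nu(FF_n)+o(1)=o(1),$$

uniformly in the word. Letting such loops converge to $\mu$ with $n\to\infty$ gives $\mu(f^2)=0$, so $f\equiv0$. Thus $W_x=\nu$ for every $x$, and likewise $W'_x=\nu$. ∎

### A.5 Proof of Corollary 3

For each local $U$, (4) makes the functions $W'U$ with $W'\in\mathcal W$ equicontinuous. There are countably many cylinder events, and the conditions defining $\mathcal W$ pass to limits. The Arzelà–Ascoli and Kolmogorov extension theorems therefore show that $\mathcal W$ is compact. By (3), the stream law is jointly continuous in the decoder and the text law. In particular $\hat W_n$ exists.

By ergodicity, $\hat m_n\to\mu$ and $\hat\nu_n\to\nu$ almost surely. The distance attained by $\hat W_n$ is at most that attained by $W$, which tends to zero. So every limit point of $\hat W_n$ has speech marginal $\nu$, and Theorem 1 applies to it. The last claim follows from compactness and part 1. ∎
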